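# On the Number of Variables Needed to Bound the Lipschitz Modulus of the Argmin Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** Cánovas, Gómez-Senent and Parra bounded the Lipschitz modulus of the argmin mapping of a linear semi-infinite program from below by inverse norms of basis matrices. These norms depend on how the feasible set is written. We ask how far the modulus can be reduced by passing to another system, with auxiliary variables and any compact metric index set, that projects onto the same set. Systems are assumed to have a Slater point and a bounded feasible set, slacks are normalized to be at most one, and the worst objective is taken. We prove a lower bound that depends only on the set and on the number of variables. For polytopes in a unit cube with $V$ vertices, $V-1$ variables are sufficient, and in general necessary, to bound the modulus independently of the coefficients. For polytopes with $m$ facets and arbitrary real coefficients the corresponding number is $2^{\Theta(m)}$; the examples use coefficients with exponentially many digits. For a compact convex set that is not a polytope, no number of variables is enough. To approximate a parabolic segment within $\varepsilon$ with bounded modulus, $\Theta(\log\log(1/\varepsilon))$ variables are necessary and sufficient.

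**Keywords** Lipschitz modulus · Argmin mapping · Linear semi-infinite programming · Extended formulations

**Mathematics Subject Classifications (2020)** 90C31 · 90C34 · 90C05 · 52B12

## 1 Introduction

Let $T$ be a compact metric space and let $a\in C(T,\mathbb R^n)$. To $c\in\mathbb R^n$ and $b\in C(T,\mathbb R)$ corresponds the problem

$$\pi(c,b):\quad \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\geqslant b_t,\ \ t\in T, \tag{1}$$

with constraint system $\sigma(b)$, feasible set $\mathcal F(b)$ and optimal set $\mathcal F^*(c,b)$. Right hand sides carry the supremum norm. The argmin mapping $\mathcal F^*$ is *strongly Lipschitz stable* (s.L.s.) at $(c,b)$ if it is single-valued and Lipschitz continuous near $(c,b)$. At such a parameter, with solution $x$, Cánovas, Gómez-Senent and Parra [6] proved that its Lipschitz modulus satisfies

$$\operatorname{lip}\mathcal F^*(c,b)\geqslant\sup_D\|A_D^{-1}\|. \tag{2}$$

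Here $D$ runs over the sets of $n$ indices active at $x$ with $c\in\operatorname{cone}\{a_t,\ t\in D\}$, and $A_D$ has rows $a_t'$, $t\in D$. For finite $T$ they showed that equality holds and that this number is the sharp local Lipschitz constant, improving on a constant of Li [16].

For a given finite system, then, the constant cannot be improved. However, it belongs to the system and not to the feasible set, so it may be lowered by rewriting the problem. This paper studies how far that can go.

**Definition 1** A *formulation with $n$ variables* of a compact convex set $P\subset\mathbb R^d$ consists of

- a system $\sigma(\bar b)$ in $\mathbb R^n$ that has a Slater point and a bounded feasible set;
- a norm $\|\cdot\|$ on $\mathbb R^n$;
- an affine map $\Pi:\mathbb R^n\to\mathbb R^d$ with $\Pi(\mathcal F(\bar b))=P$ and $\|\Pi x-\Pi\tilde x\|_\infty\leqslant\|x-\tilde x\|$ for all $x,\tilde x$.

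It is *finite* if $T$ is finite. Its *width* and its *Lipschitz modulus* are

$$\omega:=\max\{a_t'x-\bar b_t\mid t\in T,\ x\in\mathcal F(\bar b)\},$$

$$L:=\lim_{\rho\downarrow0}\ \sup\{\operatorname{lip}\mathcal F^*(c,b)\mid \|b-\bar b\|_\infty<\rho,\ \mathcal F^*\text{ is s.L.s. at }(c,b)\}.$$

Multiplying all constraints by a positive constant multiplies $\omega$ and divides $L$ by that constant. The meaningful quantity is therefore the product $\omega L$. We obtain the following results.

1. Every polytope in a unit cube with $V\geqslant2$ vertices has a formulation with $V-1$ variables and $\omega L\leqslant2V$. With $V-2$ variables no bound depending only on $V$ is possible, even for polygons.
2. For polytopes in a unit cube with $m$ facets and arbitrary real coefficients, a bound on $\omega L$ depending only on $m$ requires $2^{\Omega(m)}$ variables, and $2^m$ suffice. The examples have coefficients with exponentially many digits.
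3. If $P$ is not a polytope, every formulation has $L=+\infty$.
4. A parabolic segment can be approximated within $\varepsilon<1/2$ by a formulation with $2\lceil\log_2\log_2(1/\varepsilon)\rceil$ variables and $\omega L\leqslant32$. Any fixed bound on $\omega L$ requires $\log_2\log_2(1/\varepsilon)-O(1)$ variables.

The lower bounds put no limit on the number of constraints. They also hold for a smaller modulus, which involves only objectives and solutions in the original space $\mathbb R^d$.

Work following [6] has treated convex semi-infinite programs [7], calmness moduli [9], global Hoffman constants of the argmin mapping [4] and convex quadratic programs [5], always for a given system. In the same spirit, Cline [10] showed that best uniform approximation on an interval is not uniformly Lipschitz. Result 3 shows that a failure of this kind survives every change of formulation.

The theory of extended formulations, initiated by Yannakakis [17], counts constraints; see [12] for polygons. The closest results we know there are the exponential lower bounds of Kaibel and Walter [14] for nondegenerate formulations, and the lower bound of Conforti, Di Summa and Faenza [11] on auxiliary variables when the number of constraints is polynomial. A trade-off between degree and coefficient size is known for Sherali–Adams proofs [13]. These results do not bound the number of variables when infinitely many constraints are allowed.

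Section 2 collects what we use from [6]. Section 3 introduces the smaller modulus and gives the general upper bound. Section 4 proves the lower bound (Theorem 1). Section 5 derives results 1 and 2, and Section 6 derives results 3 and 4. Section 7 states the remaining questions.

## 2 Preliminaries

For $x\in\mathcal F(b)$, let $T_b(x):=\{t\in T\mid a_t'x=b_t\}$. A *Slater point* is a feasible $x$ with $T_b(x)=\emptyset$. A *basis* is a set $D\subset T$ with $|D|=n$ and $A_D$ non-singular. It is *feasible for $b$* if $A_D^{-1}b_D\in\mathcal F(b)$. We write

$$\|A_D^{-1}\|:=\max\{\|x\|\mid \|A_Dx\|_\infty\leqslant1\}.$$

The next statement gathers Lemma 1, Proposition 2, Theorem 1 and Corollary 2 of [6]. Part (b) comes from [8].

**Proposition 1** *Assume that $\sigma(b)$ has a Slater point, and let $x\in\mathcal F(b)$.*

*(a) $x\in\mathcal F^*(c,b)$ if and only if $c\in\operatorname{cone}\{a_t,\ t\in T_b(x)\}$.*

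*(b) Let $x\in\mathcal F^*(c,b)$. Then $\mathcal F^*$ is s.L.s. at $(c,b)$ if and only if $c$ lies in no cone generated by fewer than $n$ of the vectors $a_t$, $t\in T_b(x)$.*

*(c) In that case the sets $D$ in (2) are bases and (2) holds, with equality if $T$ is finite.*

**Lemma 1** *For a finite formulation,*

$$L=\max\{\|A_D^{-1}\|\mid D\text{ is a basis feasible for }\bar b\},$$

*and $L=\operatorname{lip}\mathcal F^*(c,\bar b)$ for some $c$ such that $\mathcal F^*$ is s.L.s. at $(c,\bar b)$.*

*Proof* There are finitely many bases, and one that is infeasible for $\bar b$ is infeasible for all nearby $b$. So Proposition 1(c) gives '$\leqslant$'.

Conversely, let $D$ attain the maximum. Choose $c\in\operatorname{cone}\{a_t,\ t\in D\}$ outside the finitely many proper subspaces spanned by vectors $a_t$. By Proposition 1, $\mathcal F^*$ is s.L.s. at $(c,\bar b)$ with modulus at least $\|A_D^{-1}\|$. □

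## 3 First Results on Formulations

The modulus $L$ takes into account the auxiliary variables and the objectives that depend on them. To remove both, put

$$\mathcal S(g,b):=\arg\min\{g'z\mid z\in\Pi(\mathcal F(b))\},\qquad g\in\mathbb R^d.$$

Thus $\mathcal S(g,b)=\Pi(\mathcal F^*(c,b))$, where $c$ is the gradient of $x\mapsto g'\Pi x$. For $Z,\tilde Z\subset\mathbb R^d$, let $\operatorname{gap}(Z,\tilde Z):=\inf\{\|z-\tilde z\|_\infty\mid z\in Z,\ \tilde z\in\tilde Z\}$. The *projected modulus* of the formulation is

$$\mu:=\limsup_{b\to\bar b,\ b\neq\bar b}\ \sup_{g\in\mathbb R^d}\frac{\operatorname{gap}(\mathcal S(g,b),\mathcal S(g,\bar b))}{\|b-\bar b\|_\infty}.$$

**Proposition 2** *Every formulation satisfies $\mu\leqslant L$.*

*Proof* Let $L<\kappa<+\infty$. Choose $\rho>0$ such that, whenever $\|b-\bar b\|_\infty<2\rho$, the system $\sigma(b)$ has a Slater point and $\operatorname{lip}\mathcal F^*(c,b)\leqslant\kappa$ at all s.L.s. parameters $(c,b)$. Fix $c$ and $b^1$ with $\|b^1-\bar b\|_\infty<\rho$, and put $b^\tau:=(1-\tau)\bar b+\tau b^1$ for $\tau\in[0,1]$. It suffices to find points of $\mathcal F^*(c,\bar b)$ and $\mathcal F^*(c,b^1)$ at distance at most $\kappa\|b^1-\bar b\|_\infty$.

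Since $\mathcal F(\bar b)$ is bounded, each unit vector $u$ has $a_t'u<0$ for some $t$. By compactness of the sphere, $t$ can always be taken in a fixed finite set $T_1$. Choose finite sets $T_1\subset T_2\subset\cdots$ with dense union in $T$. The feasible sets of the subsystems of $\sigma(b^\tau)$ indexed by $T_k$ all lie in one ball. By uniform continuity, their points violate $\sigma(b^\tau)$ by at most $\varepsilon_k$, where $\varepsilon_k\to0$ does not depend on $\tau$.

Take $c^k\to c$ with $c^k$ in no proper subspace spanned by vectors $a_t$, $t\in T_k$. The $k$th subproblem with data $(c^k,b^\tau)$ has a unique solution

$$x^k(\tau)=A_D^{-1}b^\tau_D,$$

where $D\subset T_k$ is a basis whose cone contains $c^k$ in its interior. Each such $D$ serves for a closed interval of values of $\tau$, and finitely many of these intervals cover $[0,1]$.

For one such pair $(D,\tau)$, define

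$$\tilde b_t:=\min\{b^\tau_t,\ a_t'x^k(\tau)\}-\delta\operatorname{dist}(t,D).$$

If $\varepsilon_k<\rho$ and $\delta>0$ is small, then $\|\tilde b-\bar b\|_\infty<2\rho$. The point $x^k(\tau)$ is feasible for $\tilde b$ and its active set is exactly $D$. Proposition 1 shows that $\mathcal F^*$ is s.L.s. at $(c^k,\tilde b)$ and that $\|A_D^{-1}\|\leqslant\kappa$.

Hence $\|x^k(1)-x^k(0)\|\leqslant\kappa\|b^1-\bar b\|_\infty$ for large $k$. Any cluster point of $(x^k(0),x^k(1))$ is a pair of solutions as required. □

*Remark 1* Let $\Psi$ be affine and nonexpansive for the supremum norms. Replacing $\Pi$ by $\Psi\circ\Pi$ turns a formulation of $P$ into one of $\Psi(P)$ with the same $n$, $\omega$ and $L$. The modulus $\mu$ does not increase, because the new optimal sets are images under $\Psi$ of old ones.

**Proposition 3** *Every polytope $P\subset[0,1]^d$ with $V\geqslant2$ vertices has a finite formulation with $V-1$ variables, $\omega=1$ and $L\leqslant2V$.*

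*Proof* Let $z^0,\dots,z^{V-1}$ be the vertices. Take the system $x_i\geqslant0$, $-\sum_ix_i\geqslant-1$ in $\mathbb R^{V-1}$, the $\ell_1$-norm, and $\Pi x:=z^0+\sum_ix_i(z^i-z^0)$. Then $\omega=1$.

A basis omits one constraint. If $\|A_Dx\|_\infty\leqslant1$, all coordinates of $x$ but at most one have absolute value at most $1$, and the remaining one has absolute value at most $V-1$. Lemma 1 gives the bound. □

*Example 1* Consider the quadrilateral with vertices $(0,0)$, $(\frac12,0)$, $(1,\delta)$ and $(0,1)$, where $0<\delta<1$. At the second vertex the constraints $z_2\geqslant0$ and $z_2-2\delta z_1\geqslant-\delta$ are active. Their slacks on the quadrilateral are at most $2$, and $\|A_D^{-1}\|=1/\delta$ in the supremum norm. With one more variable, Proposition 3 gives $\omega L\leqslant8$ for every $\delta$. So reformulation can improve the constant (2) by an arbitrarily large factor.

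## 4 A Lower Bound Valid for All Formulations

By Remark 1 it is enough to work in the plane. Put $g_\theta:=(-\theta,1)'$. The idea is that any $n+2$ points of $\mathbb R^n$ are affinely dependent. If their images have widely separated heights, the dependence yields a very small tightening of the constraints that removes a fixed fraction of one of these heights.

**Theorem 1** *Let $P\subset\mathbb R^2$ be compact and convex, and let $z^0,\dots,z^{n+1}\in P$. Put $h_i:=z^i_2-z^0_2$. Assume that*

*(i) $z^0$ minimizes $z_2$ on $P$, and $z^i$ minimizes $g_{\theta_i}'z$ on $P$ for some $\theta_i>0$, $i=1,\dots,n$;*

*(ii) $h_1>0$ and $h_{i+1}\geqslant6h_i$ for $i=1,\dots,n$.*

*Then every formulation of $P$ with $n$ variables satisfies*

$$\omega L\geqslant\omega\mu\geqslant\frac1{12}\min_{1\leqslant j\leqslant n}\frac{h_{j+1}}{\theta_j}. \tag{3}$$

*More precisely, there are $j\in\{1,\dots,n\}$ and a nonzero $\beta\in C(T,\mathbb R)$ with $0\leqslant\beta\leqslant6\omega h_j/h_{j+1}$ that have the following property. For each $\tau\in(0,1]$ there is $\theta$ such that $\mathcal S(g_\theta,\bar b)$ and $\mathcal S(g_\theta,\bar b+\tau\beta)$ are singletons whose first coordinates differ by at least $\tau h_j/(2\theta_j)$.*

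*Proof* Choose $x^i\in\mathcal F(\bar b)$ with $\Pi x^i=z^i$. Let $s^i_t:=a_t'x^i-\bar b_t$, so that $s^i\in C(T,\mathbb R)$ and $0\leqslant s^i\leqslant\omega$. We proceed in three steps.

**Step 1** *Choice of $j$ and $\beta$.* The $n+1$ vectors $x^i-x^0$, $i\geqslant1$, are linearly dependent. Hence

$$\sum_{i=1}^{n+1}\alpha_i(s^i-s^0)=0$$

for some $\alpha\neq0$. Let $j\in\{1,\dots,n+1\}$ maximize $|\alpha_i|3^{-i}h_i$. Then $\alpha_j\neq0$ and

$$|\alpha_i/\alpha_j|\leqslant q_i:=3^{i-j}h_j/h_i.$$

Solve the dependence for $s^j$. Using $|s^i-s^0|\leqslant s^i+s^0$ for $i<j$ and $|s^i-s^0|\leqslant\omega$ for $i>j$, we get $s^j\leqslant u+\eta$, where

$$u:=s^0+\sum_{1\leqslant i<j}q_i(s^i+s^0),\qquad \eta:=\omega\sum_{i>j}q_i.$$

Define $\beta_t:=\min\{s^j_t,\eta\}$. Since $u\geqslant0$,

$$0\leqslant\beta\leqslant s^j\qquad\text{and}\qquad\beta\geqslant s^j-u. \tag{4}$$

**Step 2** *Effect of $\beta$ on two optimal values.* The point $x^0$ minimizes $(\Pi x)_2$ on $\mathcal F(\bar b)$. Proposition 1(a) provides a finitely supported $\lambda\geqslant0$ such that

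$$(\Pi x)_2-z^0_2=\sum_t\lambda_t(a_t'x-\bar b_t)\qquad\text{for all }x\in\mathbb R^n. \tag{5}$$

In particular $\sum_t\lambda_ts^i_t=h_i$ for all $i$, with $h_0=0$. By (4),

$$\sum_t\lambda_t\beta_t\geqslant h_j-\sum_{1\leqslant i<j}3^{i-j}h_j\geqslant\frac{h_j}2. \tag{6}$$

Thus $\beta\neq0$, so $\eta>0$ and $j\leqslant n$. By (ii), $q_{i+1}\leqslant q_i/2$. Therefore

$$\|\beta\|_\infty\leqslant\eta\leqslant2\omega q_{j+1}=6\omega h_j/h_{j+1}.$$

For $\tau\in[0,1]$, (4) gives $x^j\in\mathcal F(\bar b+\tau\beta)\subset\mathcal F(\bar b)$. Put

$$v_\tau(\theta):=\min\{g_\theta'\Pi x\mid x\in\mathcal F(\bar b+\tau\beta)\},\qquad\Delta_\tau:=v_\tau-v_0.$$

The point $x^j$ remains optimal for $g_{\theta_j}$. On the other hand, every $x\in\mathcal F(\bar b+\tau\beta)$ satisfies $a_t'x-\bar b_t\geqslant\tau\beta_t$ for all $t$. Combining this with (5) and (6), we obtain

$$\Delta_\tau(\theta_j)=0,\qquad\Delta_\tau(0)\geqslant\tau h_j/2. \tag{7}$$

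**Step 3** *From values to solutions.* Each $v_\tau$ is concave and Lipschitz. If $z\in\mathcal S(g_\theta,\bar b+\tau\beta)$, then $-z_1$ is a supergradient of $v_\tau$ at $\theta$, and $z_2=v_\tau(\theta)+\theta z_1$. So wherever $v_\tau$ is differentiable there is a unique minimizer $z(\theta,\tau)$, and the derivative equals $-z_1(\theta,\tau)$. By (7),

$$\int_0^{\theta_j}\big(z_1(\theta,\tau)-z_1(\theta,0)\big)\,d\theta=\Delta_\tau(0)-\Delta_\tau(\theta_j)\geqslant\tau h_j/2.$$

Hence the integrand is at least $\tau h_j/(2\theta_j)$ at some $\theta$ where both $v_\tau$ and $v_0$ are differentiable. Dividing by $\|\tau\beta\|_\infty$ and letting $\tau\downarrow0$ gives $\mu\geqslant h_{j+1}/(12\omega\theta_j)$. Proposition 2 completes (3). □

The objective in Theorem 1 may depend on $\tau$. For polygons one objective serves for all small $\tau$, even when $T$ is infinite.

**Proposition 4** *In Theorem 1, assume that $P$ is a polygon. Let $j$ and $\beta$ be as constructed, and let $0<\gamma<h_j/(2\theta_j)$. Then there is $\theta$ such that $\mathcal S(g_\theta,\bar b)$ is a singleton and*

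$$\operatorname{gap}\big(\mathcal S(g_\theta,\bar b+\tau\beta),\mathcal S(g_\theta,\bar b)\big)\geqslant\gamma\tau\qquad\text{for all small }\tau>0.$$

*Proof* The function $\tau\mapsto\Delta_\tau(\theta)$ is convex, nonnegative and zero at $0$. So $\Delta_\tau(\theta)/\tau$ decreases, as $\tau\downarrow0$, to a limit $E(\theta)$. As an infimum of continuous functions, $E$ is upper semicontinuous. By (7), $E(0)\geqslant h_j/2$ and $E(\theta_j)=0$.

Suppose the claim fails. Split $[0,\theta_j]$ into finitely many intervals $[\theta^-,\theta^+]$ on each of which one vertex $\bar z$ of $P$ is optimal, uniquely so in the interior. For an interior $\theta$ and $z\in\mathcal S(g_\theta,\bar b+\tau\beta)$, the inequality $v_\tau(\theta^-)\leqslant g_{\theta^-}'z$ gives

$$\Delta_\tau(\theta^-)\leqslant\Delta_\tau(\theta)+(\theta-\theta^-)(z_1-\bar z_1).$$

Along some sequence $\tau\downarrow0$ we can choose $z$ with $z_1-\bar z_1<\gamma\tau$. Hence $E(\theta^-)\leqslant E(\theta)+\gamma(\theta-\theta^-)$. Letting $\theta\uparrow\theta^+$ and summing over the intervals yields $h_j/2\leqslant\gamma\theta_j$, a contradiction. □

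## 5 The Number of Variables in the Polyhedral Case

We apply Theorem 1 to sets whose lower boundary follows a steep exponential.

**Lemma 2** *Let $M\geqslant6$, let $R\geqslant1$ be an integer, and let $0\in I\subset\{0,\dots,R\}$. Suppose that a compact convex set $\tilde P\subset[0,R]\times[1,Y]$ contains $(i,M^i)$ for each $i\in I$, and that*

$$y\geqslant M^i(u-i+1)\qquad\text{for all }(u,y)\in\tilde P,\ i\in I. \tag{8}$$

*Let $P\subset[0,1]^2$ be its image under $(u,y)\mapsto(u/R,y/Y)$. Then every formulation of $P$ with at most $|I|-2$ variables has $\omega\mu\geqslant(M-1)/(12R)$.*

*Proof* Let the formulation have $n$ variables, and let $0=i_0<\dots<i_{n+1}$ belong to $I$. Put $z^j:=(i_j/R,M^{i_j}/Y)$. The point $z^0$ minimizes $z_2$. Since (8) is an equality at $(i,M^i)$, the point $z^j$ minimizes $g_{\theta_j}'z$ for $\theta_j:=RM^{i_j}/Y$.

Moreover $h_j=(M^{i_j}-1)/Y$. Hence $h_{j+1}\geqslant Mh_j$ and $h_{j+1}/\theta_j\geqslant(M-1)/R$, and (3) applies. □

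We shall use the inequality

$$M^r\geqslant r+1\qquad\text{for all integers }r\text{ and all }M\geqslant2. \tag{9}$$

The first consequence is that the number of variables in Proposition 3 cannot be lowered by one.

**Theorem 2** *For all $V\geqslant4$ and $K>0$ there is a polygon in $[0,1]^2$ with $V$ vertices such that every formulation with at most $V-2$ variables has $\omega L\geqslant\omega\mu\geqslant K$.*

*Proof* Let $I:=\{0,\dots,V-1\}$ and $\tilde P:=\operatorname{conv}\{(i,M^i)\mid i\in I\}$. These points lie on a strictly convex curve, so they are all vertices. They satisfy (8) by (9). Apply Lemma 2 with $R=V-1$ and $M$ large. □

The polygons of Theorem 2 have as many edges as vertices. We now obtain the same behavior at exponentially many points from few inequalities. The construction doubles the number of points at a constant cost, as the formulations of regular polygons in [3, 12] do. Those formulations rely on reflections, which the exponential curve lacks, and we use gaps in $I$ instead. Linear programs with widely separated scales were used for lower bounds of another kind in [1].

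**Theorem 3** *For all integers $k\geqslant2$ and all $K>0$ there is a polytope $Q$ in a unit cube, with at most $6k-4$ facets, that has the following property. Every formulation with at most $2^k-2$ variables of $Q$, or of the projection of $Q$ on its first two coordinates, has $\omega L\geqslant\omega\mu\geqslant K$.*

*Proof* Let $M\geqslant4^k$. Write points of $\mathbb R^3$ as $p=(w,u,y)$. For integers $i\geqslant0$ put

$$p(i):=(1,i,M^i),\qquad f_i(p):=M^{-i}y-u+(i-1)w.$$

By (9), every $f_i$ is nonnegative at every point $p(j)$.

**Step 1** *A recursive family of cones.* Let $I_1:=\{0,3\}$ and $C_1:=\operatorname{cone}\{p(0),p(3)\}$. For $1\leqslant l<k$, write

$$R:=4^l-1,\qquad e:=3R+3,\qquad G:=M^{R+1},$$

omitting the dependence on $l$, and define

$$O_l:=\{(w,u,y)\mid u\leqslant Rw,\ \ w\leqslant y\leqslant w+M^Ru\},$$

$$B_l(w,u,y):=(w,\ u+ew,\ M^ey),$$

$$I_{l+1}:=I_l\cup(I_l+e),\qquad C_{l+1}:=\{p+B_l\tilde p\mid p,\tilde p\in O_l,\ \ p+G\tilde p\in C_l\}.$$

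Then $I_l\subset\{0,\dots,4^l-1\}$ and $|I_l|=2^l$. The cone $O_l$ contains $p(i)$ for $i\in I_l$, and its points satisfy

$$0\leqslant u\leqslant Rw,\qquad0\leqslant w\leqslant y\leqslant(1+RM^R)w. \tag{10}$$

Also $B_lp(i)=p(i+e)$ and $f_{i+e}\circ B_l=f_i$.

**Step 2** *For $i\in I_l$, we have $p(i)\in C_l$ and $f_i\geqslant0$ on $C_l$.* This holds for $l=1$. Assume it for $l$, and let $i\in I_l$. The choices $(p,\tilde p)=(p(i),0)$ and $(p,\tilde p)=(0,p(i))$ show that $p(i)$ and $p(i+e)$ belong to $C_{l+1}$.

For $p=(w,u,y)\in O_l$, (10) and $M\geqslant2R$ give

$$f_i(p)\leqslant R(M^R+1)w\leqslant Gw,$$

$$f_{i+e}(p)\geqslant(e-1-R)w\geqslant w,$$

$$f_i(B_lp)\geqslant(M^{e-R}-R-e-1)w=(MG^2-4R-4)w\geqslant G^2w.$$

Hence $f_i\circ B_l\geqslant Gf_i$ and $f_{i+e}\geqslant f_i/G$ on $O_l$. If $p,\tilde p\in O_l$ and $p+G\tilde p\in C_l$, it follows that

$$f_i(p+B_l\tilde p)\geqslant f_i(p+G\tilde p)\geqslant0,$$

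$$f_{i+e}(p+B_l\tilde p)=f_{i+e}(p)+f_i(\tilde p)\geqslant f_i(p+G\tilde p)/G\geqslant0.$$

This completes the induction.

**Step 3** *The polytope.* Let $\tilde P:=\{(u,y)\mid(1,u,y)\in C_k\}$. Unfolding the recursion expresses $\tilde P$ as the projection of a polyhedron $\tilde Q$. Its variables are $(u,y)$ and one pair $(p,\tilde p)$ for each $l<k$. Apart from linear equations, it is described by six inequalities for each $l<k$ and two for $C_1$, which makes $6k-4$.

The polyhedron $\tilde Q$ is bounded. Indeed, if $p+B_l\tilde p$ has bounded first coordinate, then (10) bounds $p$ and $\tilde p$, and hence also $p+G\tilde p$. This applies successively for $l=k-1,\dots,1$.

By (10) with $l=k-1$, we have $\tilde P\subset[0,4^k-1]\times[1,Y]$ for some $Y$. By Step 2, $\tilde P$ satisfies the hypotheses of Lemma 2 with $I=I_k$. Rescale $(u,y)$ as in that lemma, and rescale the other coordinates of $\tilde Q$ affinely into $[0,1]$. This gives $Q$. Lemma 2 and Remark 1 yield $\omega\mu\geqslant(M-1)/(12\cdot4^k)$ in both cases, and $M$ can be taken arbitrarily large. □

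**Corollary 1** *Let $\nu(m)$ be the least $n$ for which there is a constant $K$ such that every polytope in a unit cube, of positive dimension and with at most $m$ facets, has a formulation with at most $n$ variables and $\omega L\leqslant K$. For $m\geqslant8$,*

$$2^{\lfloor(m+4)/6\rfloor}-1\leqslant\nu(m)\leqslant2^m.$$

*The same bounds hold with $\mu$ in place of $L$, and also if only finite formulations are admitted.*

*Proof* The lower bound is Theorem 3. A polytope with at most $m$ facets has at most $2^m$ vertices, so Proposition 3 gives the upper bound. □

*Remark 2* Nothing similar holds for the error bound constant of the nominal system. If $P\subset[0,1]^d$ has interior points, the system

$$g'z\geqslant\min_{\tilde z\in P}g'\tilde z,\qquad\|g\|_1=1,$$

has no auxiliary variables and width at most one. Its largest violation at any $z\notin P$ equals the distance from $z$ to $P$ in the supremum norm. Thus adding constraints gives a perfect error bound, whereas stable optimal solutions require additional variables.

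## 6 The Number of Variables in the Curved Case

For exact formulations of non-polyhedral sets, Theorem 1 applies with every $n$.

**Corollary 2** *If a compact convex set is not a polytope, then each of its formulations has $L=\mu=+\infty$.*

*Proof* By a theorem of Klee [15], a compact convex set all of whose planar projections are polytopes is a polytope. By Remark 1 we may therefore assume that the set $P$ is planar and has infinitely many extreme points. These accumulate at a boundary point $z^0$ from at least one side along the boundary.

Apply an invertible nonexpansive affine map so that $z^0=0$, the one-sided tangent on that side is the positive $z_1$-axis, and $P\subset\{z_2\geqslant0\}$. On some interval $[0,\rho]$ the lower boundary of $P$ is the graph of a convex function $\varphi$ with $\varphi(0)=0$ and right derivative $0$ at $0$. The accumulation of extreme points forces $\varphi>0$ on $(0,\rho]$.

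For $0<u<\rho$, the point $(u,\varphi(u))$ minimizes $g_\theta'z$ when $\theta$ is the right derivative of $\varphi$ at $u$. Both this $\theta$ and $\varphi(u)$ are positive and tend to $0$ with $u$. Given $n$ and $K$, we can thus choose $z^{n+1},z^n,\dots,z^1$ successively on the graph so that $h_j\leqslant h_{j+1}/6$ and $\theta_j\leqslant h_{j+1}/K$. Theorem 1 gives $\omega\mu\geqslant K/12$, and $K$ is arbitrary. □

A curved set must therefore be approximated. We study the parabolic segment

$$P_0:=\operatorname{conv}\{(t,t^2)\mid0\leqslant t\leqslant1\},$$

which is the feasible set of the semi-infinite system $z_2-2tz_1\geqslant-t^2$, $t\in[0,1]$, together with $z_1-z_2\geqslant0$. An *$\varepsilon$-formulation* is a formulation of a set within Hausdorff distance $\varepsilon$ of $P_0$ in the supremum norm.

**Theorem 4** *Let $0<\varepsilon<1/2$.*

*(a) If $\varepsilon\leqslant24^{-2^{n+1}}$, every $\varepsilon$-formulation with $n$ variables satisfies*

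$$\omega L\geqslant\omega\mu\geqslant\tfrac1{384}\,\varepsilon^{-1/2^{n+1}}.$$

*(b) For every integer $r\geqslant1$ there is a finite $\varepsilon$-formulation with $2r$ variables and*

$$\omega L\leqslant32\,\varepsilon^{-1/(2^r-1)}.$$

*If $r\geqslant\log_2\log_2(1/\varepsilon)$, there is one with $\omega L\leqslant32$.*

The polytope in (b) is a deformed product of polygons in the sense of Amenta and Ziegler [2]. It replaces each fold in the construction of Ben-Tal and Nemirovski [3] by a multiple fold. The point of the proof is that the number of folds may grow doubly exponentially while the modulus stays bounded.

*Proof of (a)* Let $P$ be the set formulated, and let $v(\theta):=\min_{z\in P}g_\theta'z$. Then $|v(\theta)+\theta^2/4|\leqslant2\varepsilon$ for $\theta\in[0,1]$. Let $0<\theta\leqslant\frac12$, and let $z$ minimize $g_\theta'z$ on $P$. From

$$z_2=2g_{\theta/2}'z-g_\theta'z=2g_\theta'z-g_{2\theta}'z$$

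we get $2v(\theta/2)-v(\theta)\leqslant z_2\leqslant2v(\theta)-v(2\theta)$. Hence $z_2-v(0)$ lies between $\theta^2/8-8\varepsilon$ and $\theta^2/2+8\varepsilon$. In particular,

$$\theta^2/16\leqslant z_2-v(0)\leqslant\theta^2\qquad\text{if }\theta^2\geqslant128\varepsilon. \tag{11}$$

Put $H:=\frac12\varepsilon^{-1/2^{n+1}}\geqslant12$ and $\theta_j:=H(2H)^{-2^{n+1-j}}$ for $1\leqslant j\leqslant n+1$. Then

$$\theta_{n+1}=\tfrac12,\qquad\theta_j=\theta_{j+1}^2/H\leqslant\theta_{j+1}/24,\qquad\theta_1^2=H^2\varepsilon\geqslant128\varepsilon.$$

Let $z^0$ minimize $z_2$ on $P$, and let $z^j$ minimize $g_{\theta_j}'z$. By (11), $h_1>0$, $h_{j+1}\geqslant36h_j$ and $h_{j+1}/\theta_j\geqslant H/16$. Theorem 1 gives $\omega\mu\geqslant H/192$, as claimed.

*Proof of (b)* Fix an integer $q\geqslant2$ and put

$$N_l:=2q^{2^{l-1}},\qquad V_l:=N_1\cdots N_{l-1}=2^{l-1}q^{2^{l-1}-1}.$$

Each $N_l$ is even and at least $4$.

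**Step 1** *The system.* The variables are $(u_l,w_l)$, $l=1,\dots,r$, and we set $(u_{r+1},w_{r+1}):=(\frac12,\frac14)$. At level $l$ abbreviate

$$N:=N_l,\qquad u:=u_{l+1},\qquad X:=Nu_l,\qquad Y:=N^2w_l-w_{l+1}.$$

Let $\chi_j$ be $0$ for even $j$ and $1$ for odd $j$. The constraints of level $l$ are the following, each divided by $N^2$:

$$Y\geqslant2jX-j^2+\chi_j(1-2u)\quad(1\leqslant j<N),\qquad Y\leqslant N(X-u). \tag{12}$$

Take $\Pi x:=(u_1,w_1)$ and $\|x\|:=\max_l\max\{|u_l|,|w_l|\}/V_l$. Since $V_1=1$, the map $\Pi$ is nonexpansive.

**Step 2** *Its vertices.* Fix $u\in(0,1)$. For $0\leqslant i<N$, put $X_i:=i+u$ if $i$ is even and $X_i:=i+1-u$ if $i$ is odd. Then $X_i\in(i,i+1)$.

The $j$th line in (12) meets the parabola $Y=X^2-u^2$ where $(X-j)^2=(u-\chi_j)^2$, that is, at $X_{j-1}$ and $X_j$. The last line meets it at $X_0=u$ and $X_{N-1}=N-u$. So (12) describes the $N$-gon with vertices $(X_i,X_i^2-u^2)$, and in particular it forces $u_l\in(0,1)$. Each slack in (12) at a vertex of this polygon is a product of two differences of the $X_i$, so it is at most $N^2$.

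By downward induction on $l$, the feasible set is bounded, has a Slater point, and has $\omega\leqslant1$. At most two constraints of each level are active at a feasible point. Hence a feasible basis consists of two adjacent edges at every level.

At the corresponding vertex, $N_l^2(w_l-u_l^2)=w_{l+1}-u_{l+1}^2$ for all $l$, so $w_1=u_1^2$. By the formula for the $X_i$ and downward induction, the values of $u_1$ at the vertices are the midpoints of the $V_{r+1}$ equal subintervals of $[0,1]$. We thus have an $\varepsilon$-formulation whenever $V_{r+1}\geqslant1/\varepsilon$.

**Step 3** *Its modulus.* Let $D$ be a feasible basis and let $\|A_D\dot x\|_\infty\leqslant1$. Mark with dots the coordinates of $\dot x$ and the corresponding linear expressions, with $\dot u_{r+1}=\dot w_{r+1}=0$. At level $l$, two of the inequalities

$$|\dot Y-2j\dot X+2\chi_j\dot u|\leqslant N^2\quad(1\leqslant j<N),\qquad|\dot Y-N\dot X+N\dot u|\leqslant N^2,$$

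belonging to adjacent edges, are available. Up to sign, the difference of the two expressions is $2(\dot X\pm\dot u)$ or $(N-2)(\dot X\pm\dot u)$. Hence $|\dot X|\leqslant N^2+|\dot u|$. At least one of the two inequalities is of the first kind, so $|\dot Y|\leqslant N^2+2N|\dot X|+2|\dot u|$.

With $U_l:=|\dot u_l|/V_l$ and $W_l:=|\dot w_l|/V_l$, these estimates give

$$U_l\leqslant\frac{N_l}{V_l}+U_{l+1},\qquad W_l\leqslant1+2U_l+\frac{2U_{l+1}+W_{l+1}}{N_l}.$$

Since $N_l/V_l=2^{2-l}q$, we have $U_l\leqslant4q$ for all $l$. If $W_{l+1}\leqslant16q$, then $W_l\leqslant1+8q+6q\leqslant16q$. So $\|\dot x\|\leqslant16q$, and Lemma 1 gives $L\leqslant16q$.

Finally, $V_{r+1}=2^rq^{2^r-1}$. The choice $q:=\lceil\varepsilon^{-1/(2^r-1)}\rceil$ proves the first assertion. The choice $q:=2$ gives $V_{r+1}\geqslant2^{2^r}$ and proves the second. □

**Corollary 3** *Let $K\geqslant32$ and $0<\varepsilon<1/2$. The least number $n$ of variables of an $\varepsilon$-formulation with $\omega L\leqslant K$ satisfies*

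$$\log_2\log_2\frac1\varepsilon-\log_2\log_2(384K)-1\ \leqslant\ n\ \leqslant\ 2\Big\lceil\log_2\log_2\frac1\varepsilon\Big\rceil.$$

*Proof* The upper bound is Theorem 4(b). By Theorem 4(a), the number $\varepsilon^{-1/2^{n+1}}$ is either less than $24$ or at most $384K$. Taking logarithms twice gives the lower bound. □

## 7 Conclusions and Open Problems

Under the assumptions of Definition 1, the number of variables limits how far the Lipschitz constant of [6] can be improved by reformulation.

- Theorem 1 is a counterpart of (2) in which the coefficients $a_t$ and the index set do not appear.
- To bound $\omega L$ independently of the coefficients, polytopes with $V$ vertices need exactly $V-1$ variables in the worst case (Proposition 3 and Theorem 2). Polytopes with $m$ facets need $2^{\Theta(m)}$ (Corollary 1).
- Only polytopes have formulations with finite modulus (Corollary 2).
- For the parabolic segment, accuracy $\varepsilon$ with bounded modulus needs $\Theta(\log\log(1/\varepsilon))$ variables (Corollary 3).

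The coefficients in Theorem 3 have exponentially many digits. We do not know whether a superpolynomial number of variables can be necessary to make $\omega L$ polynomially bounded when the given system has polynomial encoding length. The exponential growth rate of $\nu(m)$ and the factor $2$ between the bounds of Corollary 3 also remain to be determined.
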